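# THE PRICE OF FEEDBACK: MINIMAX INTERACTION COUNTS FOR CONTINUOUS-TIME POLICY GRADIENTS WITH EXACT CRITIC FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner controlling a diffusion spends physical time $T$ and makes $N$ contacts, at which it reads the state and updates its action. For $C^3$ models with exact linear critic features, the minimax mean-squared error of a deterministic policy gradient is known to be $T^{-2/3}$, and the known optimal estimator makes $T^{4/3}$ contacts. We prove that this count is necessary in the worst case, even with continuous monitoring, event-triggered updates, and arbitrary open-loop actions between updates. More generally, suppose that the actor's output is a $k$-times integrated Itô process with Lipschitz coefficients, and that actions between contacts are polynomials of degree $m$. Under regularity and coverage conditions, the worst-case minimax risk from observations at contacts has order
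$$T^{-2/3}+N^{-4H/(6H+1)},\qquad H=\min\{k+\tfrac12,\;m+1\}.$$
A randomized multilevel hold attains it. Continuous monitoring changes the exponents only for scalar actions with $k=0$, and we determine them in that case too. Under projected gradient dominance, the same rates hold for return loss.

## 1 INTRODUCTION

Physical time is a natural budget for continuous-time reinforcement learning, because it does not depend on a discretization. The AdvG paper (Anonymous, 2026) gives a sharp theory for this budget. With exact critic features, its estimator learns a deterministic policy gradient with mean-squared error $O(T^{-2/3})$, and no procedure improves this rate uniformly. Under gradient dominance, the same holds for return loss.

That estimator reads the state and changes the action $\Theta(T^{4/3})$ times. Its error after $N$ transitions is therefore $O(N^{-1/2})$, whereas $N$ noisy function evaluations give a derivative with error $O(N^{-2/3})$ (Lam et al., 2020). Remark D.5 of the AdvG paper presents this schedule only as sufficient. We address two questions: *Must the control frequency diverge to attain the optimal rate? How much can be saved by better sensors, better timing, or richer actions between updates?*

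**The lower-bound challenge.** The existing hard family has a constant actor, and $O(T)$ transitions suffice on it. The discretization bias of one estimator also gives no lower bound, since extrapolation might remove it. We need an obstruction that applies to adaptively chosen contact times and arbitrarily long holds.

**The algorithmic challenge.** Perturbations of size $\ell$ estimate the action derivative with bias $\ell^2$. To match our lower bound, a learner must tolerate errors of size $\ell$ in following its own policy, and still keep the bias at $\ell^2$.

**Our approach and contributions.** Competing models can be made to differ only at actions within distance $\ell$ of the policy action. Under feedback this tube moves with the state. An open-loop action stays in it for time about $\ell^{1/H}$, where $H$ measures how predictable the actor's output is. One contact then supplies information of order $\ell^{6+1/H}$. For the smooth exact-feature classes of Section 2, this leads to three results.

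*Minimax rates for both budgets.* We determine the worst-case risk, up to constants, for learners that observe only at contacts (Theorem 4.1). In particular, the AdvG estimator is optimal in time and transitions simultaneously.

*An optimal randomized hold.* When $H\ge1$, we randomize the extrapolation of the policy so that its error nearly averages to zero. This attains the exponents $4/7,\,3/5,\,8/13,\,5/8,\dots$ in $N$.

*The value of continuous monitoring.* Seeing the whole path improves the exponents exactly when the action is scalar and $k=0$ (Theorem 5.1). It never reduces the order of the number of contacts needed for risk $T^{-2/3}$ (Corollary 5.2).

## 2 PROBLEM FORMULATION

**Control objective.** The state follows
$$dX_t=b(X_t,A_t)\,dt+\sigma(X_t,A_t)\,dW_t,\qquad X_0\sim\nu_0,\qquad A_t\in\mathbb R^d.$$
The coefficients and the reward rate $r$ are unknown. For a feedback policy $\mu=\mu_\phi$ and discount rate $\beta>0$, let $V=V^\phi$ be the value function and $J(\phi)=\mathbb E_{\nu_0}V^\phi$ the return. With $\mathcal L^a$ the generator under action $a$, put
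$$q(x,a)=r(x,a)+\mathcal L^aV(x)-\beta V(x),\qquad g(x)=\nabla_aq(x,\mu(x)).$$

A *geometric run with mesh $h$* applies $\mu$ at multiples of $h$ and holds the action in between. It stops after $i\ge0$ steps with probability $(1-e^{-\beta h})e^{-\beta hi}$. Let $\nu_h$ be its terminal law when started from $\nu_0$. Write $\langle x\rangle=1+|x|$ and
$$\|v\|_\star=\sup_x\Big\{\frac{|v|}{\langle x\rangle^2}+\frac{|\nabla v|}{\langle x\rangle}+\sum_{i=2}^4|\nabla^iv|\Big\}.$$

**Definition 2.1 (Exact-feature class of depth $k$).** Fix the dimensions, $\beta$, $\nu_0$, the actor family, $\phi$, features $f$ and $C$, and positive constants $K_0,\kappa,h_0$. All are known. The class consists of the models satisfying the following conditions.

- **(A1) Smoothness and moments.** The functions $b,\sigma,r$ are $C^3$. The constant $K_0$ bounds the derivatives of orders 1–3 of $b,\sigma$, those of orders 2–3 of $r$, and the values of $b,\sigma,r,\nabla r$ at the origin. The actor is $C^2$ in $x$ and $C^1$ in $\phi$, with $|\mu(0)|,|\partial_x\mu|,|\partial_x^2\mu|\le K_0$ and $|\partial_\phi\mu|\le K_0\langle x\rangle^2$. Under $\mu$, applied continuously or held with mesh $h\le h_0$, we have $\sup_t\mathbb E\langle X_t\rangle^{16}\le K_0$.
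- **(A2) Value regularity.** Near $\phi$, the value is $C^1$ in the parameter, $q(x,\mu(x))=0$, and $\|V\|_\star+\|\nabla_\phi V\|_\star\le K_0$.
- **(A3) Features.** We have $V=\theta^\top f$ and $g=C^\top\omega$ with $|\theta|,|\omega|\le K_0$. Also $\|f\|_\star\le K_0$, $|C|\le K_0\langle x\rangle^2$, and $C$ is $C^1$ with $|\partial_xC|\le K_0\langle x\rangle$. For $0<h\le h_0$, both $\mathbb E_{\nu_h}ff^\top$ and $\mathbb E_{\nu_h}CC^\top$ are at least $\kappa\,\mathrm{Id}$.
- **(A4) Depth.** Put $\mu^{(0)}=\mu$. There are possibly unknown $K_0$-Lipschitz functions $\mu^{(1)},\dots,\mu^{(k)},\alpha,\Gamma$, bounded by $K_0$ at the origin, such that under every control
$$d\mu^{(i)}(X_t)=\mu^{(i+1)}(X_t)\,dt\quad(i<k),\qquad d\mu^{(k)}(X_t)=\alpha(X_t,A_t)\,dt+\Gamma(X_t,A_t)\,dW_t.$$

Every affine actor satisfies (A4) with $k=0$. Affine position feedback satisfies it with $k=1$ in a mechanical system whose noise and control act on velocity.

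Compared with Definition D.1 of Anonymous (2026), we add (A4) and some smoothness of $r,f,C$. We also state slope exactness pointwise and slope coverage under $\nu_h$. These changes serve the upper bounds. Our hard family satisfies both definitions.

**Gradient dominance.** Let $\Phi$ be compact and convex, $J^*=\max_\Phi J$, and $\mathcal G_\lambda(\phi)=\lambda^{-1}\{\Pi_\Phi(\phi+\lambda\nabla J(\phi))-\phi\}$. A class is *gradient-dominant* if (A1)–(A4) hold uniformly on $\Phi$, $\nabla J$ is $L_J$-Lipschitz near $\Phi$, and, for a known $0<\lambda\le1/(2L_J)$,
$$|\mathcal G_\lambda(\phi)|^2\ge\kappa\{J^*-J(\phi)\},\qquad\phi\in\Phi.\tag{1}$$

**Contacts and budgets.** At a *contact*, the learner reads the state, issues an open-loop action waveform, and reads the current reward rate. The waveform runs until the next contact or the end of the episode. The learner has *hold order* $m$ if its waveforms are polynomials in time of degree at most $m$. For $m=\infty$, any locally bounded Borel waveform is allowed. Each episode starts from $\nu_0$ with a contact.

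- A *sampled* learner observes only at contacts. At each one it chooses when to make the next.
- A *monitored* learner sees the entire state and reward paths for free. Its contacts are stopping times.

All choices, including resets and termination, may be adaptive and randomized. A learner has *budget $(T,N)$* if, in every model of the class, its expected total duration is at most $T$ and its expected number of contacts is at most $N$. Its *gradient risk* and *return risk* are the suprema over the class of $\mathbb E|\widehat g-\nabla J(\phi)|^2$ and $\mathbb E[J^*-J(\widehat\phi)]$.

Throughout,
$$H=\min\{k+\tfrac12,m+1\},\qquad p=\min\{k,m\}.$$
Constants $K,c>0$ may change from line to line. They do not depend on the budgets or on the probing scale $\ell$.

## 3 A RANDOMIZED-HOLD ALGORITHM FOR GRADIENT ESTIMATION

**Extrapolating the policy.** Fix a small scale $\ell$ and a small constant window length $\delta\le1$. Put $h=\ell^{1/H}$. Level $j\ge0$ uses the grid $2^{-j}h\mathbb Z$. For a path $y$ on $[-ph,\delta]$ and $t\ge0$, let $\mathcal E_jy(t)$ be the value at $t$ of the polynomial of degree at most $p$ that interpolates $y$ at the latest $p+1$ level-$j$ grid times not exceeding $t$.

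If $H=1/2$, set $j=0$ and $\mathcal H_0=\mathcal E_0$. Otherwise put $j_*=\lceil\log_2(1/\ell)\rceil$, draw $j\in\{1,\dots,j_*\}$ with probability $\pi_j\propto2^{-5j/4}$, and set
$$\mathcal H_j=\mathcal E_0+\pi_j^{-1}(\mathcal E_j-\mathcal E_{j-1}),\qquad\text{so that}\qquad\sum_j\pi_j\mathcal H_j=\mathcal E_{j_*}.\tag{2}$$
This hold has order $p\le m$ and needs contacts only on the level-$j$ grid. On a given path, its mean is the finest extrapolation. Since $\mathbb E2^j\le K$, its expected cost has the order of the coarsest. Formula (2) applies the single-term randomization of Rhee & Glynn (2015) to the action itself.

**One probe.** Draw $\xi\sim\nu_h$, label the current time $-ph$, and hold $\mu(\xi)$ until time $0$. Independently of the dynamics, draw the level $j$, uniform signs $S\in\{\pm1\}^d$, and a uniform time $\tau\in[0,\delta]$. Make contacts on the level-$j$ grid from time $-ph$ on, and also at $\tau$ and $\delta$. With $Y_t=\mu(X_t)$, apply
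$$A_t=\mathcal H_jY(t)+\ell S,\qquad 0\le t\le\delta.$$
Write $u_t=A_t-\mu(X_t)$ and $I=\ell^{-1}C(\xi)S$. Record
$$Q=I\{C(X_\tau)u_\tau\}^\top,\quad D=I\Big\{\frac{f(X_\delta)-f(X_0)}{\delta}-\beta f(X_\tau)\Big\}^{\!\top},\quad R=I\,r(X_\tau,A_\tau).\tag{3}$$

Let $\mathrm{Solve}(\mathsf A,y)$ be the minimum-norm minimizer of $|\mathsf Av-y|$ over $|v|\le K_0$.

**Algorithm 1 (Policy gradient at scale $\ell$).**

1. Collect $\lceil\ell^{-4}\rceil$ independent pairs $(Z,Z')$. Here $Z\sim\nu_{\ell^2}$, and $Z'$ ends a further geometric run from $Z$ with mesh $\ell^2$. With $\varpi=\ell^2/(1-e^{-\beta\ell^2})$, form
$$\widehat\theta=\mathrm{Solve}\big(\mathrm{avg}\,f(Z)f(Z)^\top,\ \varpi\,\mathrm{avg}\,f(Z)r(Z',\mu(Z'))\big),\qquad\widehat L=\varpi\,\mathrm{avg}\,\partial_\phi\mu(Z)^\top C(Z)^\top.$$
2. Run $\lceil\ell^{-6}\rceil$ fresh independent probes, with averages $\widehat Q,\widehat D,\widehat R$.
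3. Set $\widehat\omega=\mathrm{Solve}(\widehat Q,\widehat R+\widehat D\widehat\theta)$ and return $\widehat g=\widehat L\widehat\omega$.

## 4 MINIMAX RATES UNDER TWO BUDGETS

Define
$$\Psi_H(T,N)=T^{-2/3}+N^{-4H/(6H+1)}.$$

**Theorem 4.1 (Sampled learners).** *Fix $\beta>0$, $d\ge1$, $k\ge0$, and $m\in\{0,1,\dots,\infty\}$.*

*(i) For every class of depth $k$ and all sufficiently large $T,N$, Algorithm 1 at a suitable scale has hold order $m$, budget $(T,N)$, and gradient risk at most $K\Psi_H(T,N)$. If the class is gradient-dominant, projected ascent using Algorithm 1 attains return risk at most $K\Psi_H(T,N)$ within the same budget.*

*(ii) There is a gradient-dominant class $\mathfrak C_\star$ of depth $k$, with $\Phi=[-1,1]$ and independent of $T,N$, such that the following holds for all $T,N\ge2$. Every sampled learner with hold order $m$ and budget $(T,N)$ has gradient risk at $\phi=0$, and return risk, at least $c\Psi_H(T,N)$.*

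Appendix A proves (ii), and Appendix B proves (i). The first cases are as follows.

| Depth and hold order | $H$ | Risk term in $N$ | Contacts needed for risk $T^{-2/3}$ |
|---|---|---|---|
| $k=0$, any $m$ | $1/2$ | $N^{-1/2}$ | $T^{4/3}$ |
| $k\ge1$, $m=0$ | $1$ | $N^{-4/7}$ | $T^{7/6}$ |
| $k=1$, $m\ge1$ | $3/2$ | $N^{-3/5}$ | $T^{10/9}$ |
| $k\ge2$, $m=1$ | $2$ | $N^{-8/13}$ | $T^{13/12}$ |
| $k=2$, $m\ge2$ | $5/2$ | $N^{-5/8}$ | $T^{16/15}$ |

When run for time $\min\{T,cN^{3/4}\}$, Algorithms 2 and 3 of Anonymous (2026) attain $\Psi_{1/2}$ on that paper's classes. Our hard family satisfies its assumptions. Both algorithms are therefore worst-case optimal for the pair of budgets. The remaining rows improve on their guarantees under (A4).

## 5 THE VALUE OF CONTINUOUS MONITORING

A monitored learner can keep one action and use every later visit of the policy to that action. A scalar Brownian path returns often enough for this to change the exponent. Put
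$$\Psi_*(T,N)=T^{-2/3}+(TN)^{-2/7}+N^{-4/7}.$$

**Theorem 5.1 (Monitored learners).** *On $\mathfrak C_\star$, for $T,N\ge2$, both risks of every monitored learner with hold order $m$ and budget $(T,N)$ are at least*

*(a) $c\Psi_H(T,N)$, if $k\ge1$ or $d\ge3$;*

*(b) $c\{T^{-2/3}+(N\log N)^{-1/2}\}$, if $k=0$ and $d=2$;*

*(c) $c\Psi_*(T,N)$, if $k=0$, for every $d$.*

*Conversely, let $k=0$, $d=1$, and $\eta\in(0,1]$. For every class and all sufficiently large $T,N$, a monitored learner with hold order zero and budget $(T,N)$ has gradient risk at most $K_\eta N^\eta\Psi_*(T,N)$. On gradient-dominant classes, the same bound is attainable for return risk.*

Appendices A and C give the proofs.

**Corollary 5.2 (Necessary control frequency).** *On $\mathfrak C_\star$, for every action dimension and either observation model, the least contact budget that permits risk $O(T^{-2/3})$ in time $T$ has order $T^{1+1/(6H)}$.*

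*Proof.* Sufficiency follows from Theorem 4.1(i). For $k\ge1$, necessity follows from Theorem 5.1(a). For $k=0$, part (c) forces $(TN)^{-2/7}\le KT^{-2/3}$, that is, $N\ge cT^{4/3}$. □

## 6 CONCLUSION

For smooth exact-feature classes, the worst-case cost of learning in contacts is set by how well the actor's output can be predicted between them. The $T^{4/3}$ transitions of the AdvG estimator are unavoidable in general, and a randomized hold achieves the optimal saving at greater depth. As in the AdvG paper, the lower bounds hold on selected fixed classes, and other classes may be easier. For monitored learners with $k=0$, our bounds leave a logarithmic gap when $d=2$ and an arbitrarily small polynomial gap when $d=1$.

## A LOWER BOUNDS FROM A MOVING REFERENCE

We first construct two models with different gradients and maximizers. We then bound the information supplied by each contact.

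### A.1 A tracking family with exact features

The state is $x=(w,y_0,\dots,y_k,z)$, with $w,z\in\mathbb R$ and $y_i\in\mathbb R^d$. It resets to $(1,0,\dots,0)$ and follows
$$\begin{aligned}&dw=-w\,dt,\qquad dy_i=(y_{i+1}-y_i)\,dt\quad(i<k),\qquad dy_k=-y_k\,dt+dB,\\&dz=\{-z+\tanh(w)\,F(A-P(X))\}\,dt+dB',\end{aligned}\tag{4}$$
where $B,B'$ are independent standard Brownian motions. The reward is $z$. The reference and actor are
$$P(x)=\begin{cases}y_0,&m\ge k,\\ w\,e_1,&m<k,\end{cases}\qquad\mu_\phi(x)=P(x)+\phi e_1.$$

Let $F_0\in C_c^\infty(\mathbb R)$ equal $-v^2/2$ on $[-2,2]$. Let $\zeta\in C^\infty(\mathbb R^d)$ equal one on $|v|\le1/2$ and vanish on $|v|\ge1$. Set
$$\psi_0(v)=v_1^3\zeta(v)/6,\qquad\psi=\partial_1^2\psi_0,$$
so that $\psi(v)=v_1$ on $|v|\le1/2$. Fix $0<\varepsilon\le1/2$ with $\varepsilon\|\partial_1^2\psi\|_\infty\le1/2$. For $0<\ell\le1$, define
$$F_\pm(u)=F_0(u_1)\pm\varepsilon\ell^3\psi(u/\ell).$$

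**Lemma A.1.** *All these models lie in one gradient-dominant class $\mathfrak C_\star$ of depth $k$. For a fixed $\vartheta>0$ and $\phi_\pm=\pm\varepsilon\ell^2$,*
$$J_\pm'(0)=\vartheta\phi_\pm,\qquad J_\pm^*-J_\pm(\phi)\ge\tfrac\vartheta4|\phi-\phi_\pm|^2\quad(\phi\in\Phi).\tag{5}$$

*Proof.* The functions $F_\pm$ and their first three derivatives are bounded uniformly in $\ell$. The $y_i$ form a stable Gaussian system. Under any control, $z$ is the sum of a bounded process and an Ornstein–Uhlenbeck process. This gives (A1). Condition (A4) holds with linear $\mu^{(i)}$ ($i\ge1$) and $\alpha$, and constant $\Gamma$.

Let $G(w)=\int_0^\infty e^{-\beta t}\tanh(we^{-t})\,dt$. This function and each of its derivatives are bounded, and $\beta G+wG'=\tanh w$. Hence
$$V^\phi=\frac{z+F(\phi e_1)G(w)}{\beta+1},\qquad g=\frac{\tanh(w)\nabla F(\phi e_1)}{\beta+1},\qquad J(\phi)=\vartheta F(\phi e_1),$$
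with $\vartheta=G(1)/(\beta+1)$. Thus (A2) holds, and $f=(z,G(w))^\top$ and $C=\tanh(w)\,\mathrm{Id}$ are exact for every $\phi$.

For small $h$, a geometric run ends in $[1,2]$ with probability at least $c$. Fix such a time $t$. The held actions depend only on the reference, so $\mathrm{Var}(z_t)\ge(1-e^{-2t})/2$. The matrix $\mathbb Ef(X_t)f(X_t)^\top$ has bounded trace and determinant $G(e^{-t})^2\mathrm{Var}(z_t)\ge c$. Also $\tanh(e^{-t})\ge c$. This proves coverage. Since $w$ is uncontrolled, slope coverage also holds throughout exploratory windows of bounded length, as Anonymous (2026) requires.

On $[-2,2]$ we have $-3\vartheta/2\le J_\pm''\le-\vartheta/2$. Since $\varepsilon\ell^2\le\ell/2$, the derivative vanishes at $\phi_\pm$, and (5) follows. Take $L_J=3\vartheta/2$ and $\lambda=1/(3\vartheta)$. Then $\phi+\lambda J_\pm'(\phi)$ lies between $\phi$ and $\phi_\pm$, so $\mathcal G_\lambda=J_\pm'$. Strong concavity gives $|J_\pm'|^2\ge\vartheta(J_\pm^*-J_\pm)$, which is (1). □

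### A.2 Information per contact

In this subsection the learner uses at most $T$ time and $N$ contacts *surely*. Let $\mathrm{KL}$ be the relative entropy of its data under $F_+$ with respect to $F_-$. The drifts differ only in $z$, by
$$\Delta_t=2\varepsilon\ell^3\tanh(w_t)\,\psi\big((A_t-P(X_t))/\ell\big).$$

**Lemma A.2 (Monitored learners).** *We have $\mathrm{KL}\le K\ell^6T$. In addition,*
$$\mathrm{KL}\le K\ell^6\cdot\begin{cases}N\ell^{1/H},&k\ge1\text{ or }d\ge3,\\ N\ell^2\log(e/\ell),&k=0,\ d=2,\\ \ell\min\{N,\sqrt{TN}\},&k=0.\end{cases}$$

*Proof.* The drift difference, the duration, and the number of episodes are bounded. Girsanov's theorem therefore gives
$$\mathrm{KL}\le\frac12\mathbb E_+\sum_{\text{episodes}}\int\Delta_t^2\,dt\le K\ell^6\mathcal O,\qquad\mathcal O=\mathbb E_+\sum_{\text{episodes}}\int w_t^2\,\mathbf 1\{|A_t-P(X_t)|\le\ell\}\,dt.$$
Clearly $\mathcal O\le T$. To bound the contribution of one contact, we may let its waveform and the reference run forever, because the integrand is nonnegative and the reference is uncontrolled.

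*Random reference ($m\ge k$).* Here $H=k+1/2$. Given the history at a stopping time $s$, the vector $y_0(s+t)$ is Gaussian with covariance $v(t)\,\mathrm{Id}$, where
$$v(t)=(k!)^{-2}\int_0^tu^{2k}e^{-2u}\,du\ge c(t\wedge1)^{2H}.\tag{6}$$
The waveform is determined by that history, and $w_{s+t}\le e^{-t}$. One contact thus contributes at most
$$K\int_0^\infty e^{-2t}\min\{1,\ \ell^d(t\wedge1)^{-dH}\}\,dt.$$
Split the integral at $\ell^{1/H}$ and at $1$. It is at most $K\ell^{1/H}$ if $dH>1$, and at most $K\ell^2\log(e/\ell)$ if $k=0$ and $d=2$.

For the last bound, let $k=0$ and cut each holding interval into successive blocks of length $T/N$, the final one possibly shorter. There are at most $2N$ blocks, and each starts at a stopping time. Using only the first coordinate, each contributes at most
$$K\ell\int_0^{T/N}e^{-2t}(t\wedge1)^{-1/2}\,dt\le K\ell\min\{1,\sqrt{T/N}\}.$$

*Deterministic reference ($m<k$).* Here $H=m+1$. The first coordinate of a waveform is a polynomial $a_1$ of degree at most $m$ in episode time. Let $\rho_i$ be the measure of
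$$\{t\in[i,i+1]:|a_1(t)-e^{-t}|\le\ell\}.$$
If $\rho_i>0$, this set contains $m+2$ points with mutual distances at least $\rho_i/(m+2)$. The divided difference of $a_1(t)-e^{-t}$ at these points is at most $K\ell\rho_i^{-(m+1)}$ in absolute value. By the mean value theorem for divided differences, it is also at least $e^{-i-1}/(m+1)!$ in absolute value. Hence $\rho_i\le K(e^i\ell)^{1/H}$, and one contact contributes at most $\sum_{i\ge0}e^{-2i}\rho_i\le K\ell^{1/H}$. □

A sampled learner sees only the accumulated effect of repeated visits to the tube. These effects cancel.

**Lemma A.3 (Sampled learners).** *If $k=0$, every sampled learner satisfies $\mathrm{KL}\le KN\ell^8$, for all $d$ and $m$.*

*Proof.* At each contact, also reveal the reference path since the previous contact. This can only increase the divergence. Condition on the history at a contact, including the chosen waveform and holding time $h>0$, and measure time from that contact.

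The reference path has the same law in both models. Given this path, $z_h$ is Gaussian with variance $\int_0^he^{2(t-h)}dt$, and its two means differ by $\int_0^he^{t-h}\Delta_t\,dt$. The conditional divergence is therefore
$$\frac{\mathbb E\big(\int_0^he^{t-h}\Delta_t\,dt\big)^2}{2\int_0^he^{2(t-h)}\,dt}.\tag{7}$$

Fix $s<t$ and condition on the reference up to time $s$. We have $\psi(u/\ell)=\ell^2\partial_{u_1}^2[\psi_0(u/\ell)]$. Integrate by parts twice against the Gaussian density of the first coordinate of $y_0(t)$. The second derivative of this density is at most $Kv(t-s)^{-3/2}$ in absolute value, and the integration range has length at most $2\ell$. The conditional mean of $\psi((A_t-y_0(t))/\ell)$ is thus at most $K\ell^3v(t-s)^{-3/2}$ in absolute value.

By (6) and $w_t\le e^{-(t-s)}$, we obtain $|\mathbb E\Delta_s\Delta_t|\le\Xi(t-s)$, where
$$\Xi(u)=K\ell^6e^{-u}\min\{1,\ell^3(u\wedge1)^{-3/2}\},\qquad\int_0^\infty\Xi(u)\,du\le K\ell^8.$$
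Expand the square in (7) and use $2e^{s-h}e^{t-h}\le e^{2(s-h)}+e^{2(t-h)}$. This bounds (7) by $K\ell^8$, uniformly in $h$ and the waveform.

Resets and the learner's random choices have the same conditional laws in both models, and the reward is a state coordinate. The chain rule over at most $N$ contacts finishes the proof. □

### A.3 The minimax conclusions

*Proof of Theorem 4.1(ii) and Theorem 5.1(a)–(c).* Take a learner with expected budget $(T,N)$. Stop it, with an arbitrary output, before it exceeds time $16T$ or makes more than $16N$ contacts. This preserves its observation model. By Markov's inequality, the output changes with probability at most $1/8$ under each model.

If the stopped learner has $\mathrm{KL}\le1/8$, Pinsker's inequality puts the two original output laws within total variation $1/4+2/8=1/2$. For targets $v_\pm$, testing by the nearer target gives
$$\max_\pm\mathbb E_\pm|\widehat v-v_\pm|^2\ge\tfrac18|v_+-v_-|^2(1-\mathrm{TV}).$$
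By (5), both risks are then at least $c\ell^4$.

Lemmas A.2 and A.3 give $\mathrm{KL}\le1/8$ when $\ell$ is a sufficiently small constant times any of the following quantities:

- $T^{-1/6}$, always;
- $N^{-H/(6H+1)}$, for sampled learners, and for monitored learners with $k\ge1$ or $d\ge3$;
- $(N\log N)^{-1/8}$, if $k=0$ and $d=2$;
- $(TN)^{-1/14}$ or $N^{-1/7}$, if $k=0$.

Each choice gives a pair of models in the same class. Taking the largest applicable bound proves every claim. □

## B ACCURACY OF THE RANDOMIZED HOLD

We reduce gradient estimation to four conditions on a probe. We then verify them by coupling the randomized hold with continuous feedback. Throughout, $\ell$ is below a sufficiently small constant $\ell_{\max}$.

### B.1 From probes to the policy gradient

**Lemma B.1.** *Suppose that a random triple $(Q,D,R)$ satisfies*
$$\begin{gathered}s_{\min}(\mathbb EQ)\ge\kappa/4,\qquad|\mathbb ED|\le K,\qquad|\mathbb E[R+D\theta-Q\omega]|\le K\ell^2,\\ \mathbb E\big[|Q|^2+|D|^2+|R|^2\big]\le K\Sigma.\end{gathered}\tag{8}$$
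*Then Algorithm 1, using $\lceil\Sigma\ell^{-4}\rceil$ independent copies in Step 2, has mean-squared error at most $K\ell^4$. Step 1 uses expected time $O(\ell^{-4})$ and $O(\ell^{-6})$ expected contacts.*

*Proof.* If $|v|\le K_0$ and $\widehat v=\mathrm{Solve}(\widehat{\mathsf A},\widehat y)$, optimality gives $|\widehat{\mathsf A}(\widehat v-v)|\le2|\widehat{\mathsf A}v-\widehat y|$. Thus, for any square matrix $\mathsf A$,
$$s_{\min}(\mathsf A)|\widehat v-v|\le2|\widehat{\mathsf A}v-\widehat y|+2K_0|\widehat{\mathsf A}-\mathsf A|.\tag{9}$$

Let $\mathcal T$ be the held-policy transition with mesh $\ell^2$, and let $\gamma=e^{-\beta\ell^2}$. For $\|v\|_\star\le K_0$, put $\varphi=(\beta-\mathcal L^\mu)v$. By (A1), $|(\mathcal L^a-\beta)^2v(x)|\le K(\langle x\rangle+|a|)^4$. Applying Dynkin's formula twice with the action frozen gives
$$|v-\gamma\mathcal Tv-\ell^2\varphi|\le K\ell^4\langle x\rangle^4.$$
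Apply $\sum_{i\ge0}\gamma^i\mathcal T^i$. The uniform moment bound justifies telescoping in $L^2$, and $1-\gamma\asymp\ell^2$. We obtain
$$\|v(Z)-\varpi\,\mathbb E[\varphi(Z')\mid Z]\|_{L^2}\le K\ell^2,\qquad|\mathbb E_{\nu_0}v-\varpi\,\mathbb E\varphi(Z)|\le K\ell^2.\tag{10}$$

For $v=V$, we have $\varphi=r(\cdot,\mu)$. The first bound in (10), coverage, bounded second moments, and (9) give $\mathbb E|\widehat\theta-\theta|^2\le K\ell^4$.

For $v=\nabla_\phi V$, differentiating the evaluation equation gives $\varphi=\partial_\phi\mu^\top g$. The second bound in (10) then gives $|\nabla J-L\omega|\le K\ell^2$, where $L=\mathbb E\widehat L$. Moreover, $|L|\le K$ and $\mathbb E|\widehat L-L|^2\le K\ell^4$.

By (8), $\mathbb E|\widehat D|^2\le K$ and $\mathbb E|\widehat Q-\mathbb EQ|^2\le K\ell^4$. Since the probes are independent of $\widehat\theta$,
$$\mathbb E|\widehat R+\widehat D\widehat\theta-\widehat Q\omega|^2\le K\ell^4+2\,\mathbb E|\widehat D|^2\,\mathbb E|\widehat\theta-\theta|^2\le K\ell^4.$$
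Now (9) gives $\mathbb E|\widehat\omega-\omega|^2\le K\ell^4$. The error bound follows from
$$|\widehat g-\nabla J|\le K_0|\widehat L-L|+|L|\,|\widehat\omega-\omega|+K\ell^2.$$
Finally, each run in Step 1 has expected duration $O(1)$ and makes $O(\ell^{-2})$ expected contacts. □

### B.2 Coupling with continuous feedback

Let $\bar X$ agree with the probe on $[-ph,0]$ and follow $\mu$ continuously on $[0,\delta]$, driven by the same Brownian motion. Then $(\xi,\bar X)$ is independent of $(j,S,\tau)$. Put
$$\bar Y=\mu(\bar X),\qquad\bar e=\mathcal H_j\bar Y-\bar Y,\qquad\bar u=\ell S+\bar e,\qquad\ell_j=2^{j/4}\ell.$$
The choice of level probabilities gives
$$\ell\le\ell_j\le2\ell^{3/4},\qquad\mathbb E\ell_j^3\le K\ell^3.\tag{11}$$

In Sections B.2 and B.3, $\|\cdot\|$ denotes the $L^6$ norm conditional on $(\xi,j,S)$. For a process $y=y^{(0)}$ with $dy^{(i)}=y^{(i+1)}dt$ for $i<k$ and $dy^{(k)}=\alpha_tdt+\Gamma_tdW_t$, define
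$$[y]_t=\sup_{-ph\le s\le t}\Big\{\sum_{i=1}^k\|y_s^{(i)}\|+\|\alpha_s\|+\|\Gamma_s\|\Big\}.$$

**Lemma B.2 (Prediction error).** *For $t\in[0,\delta]$ and every level $i$,*
$$\|(\mathcal E_iy-y)(t)\|\le K\ell\,2^{-iH}[y]_t,\qquad\|(\mathcal H_jy-y)(t)\|\le K\ell_j[y]_t.$$

*Proof.* If $p<k$, then $H-p=1$. If $p=k$, then $H-p=1/2$. Minkowski's inequality and the Burkholder–Davis–Gundy (BDG) inequality give, in either case,
$$\|y^{(p)}_s-y^{(p)}_{s'}\|\le K|s-s'|^{H-p}[y]_t\qquad(s,s'\le t).$$
Subtract from $y$ its Taylor polynomial of degree $p$ at the oldest interpolation node. The remainder has norm at most $K(2^{-i}h)^H[y]_t$ at each node and at $t$. The extrapolation reproduces the polynomial, and its weights are bounded in terms of $p$. Since $h^H=\ell$, the first bound follows.

For $H=1/2$, the second bound is the case $i=0$. For $H\ge1$, formula (2) gives the factor $K\ell(1+2^{5j/4-jH})\le K\ell_j$. □

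**Lemma B.3 (Coupling).** *Uniformly for $0\le t\le\delta\le1$,*
$$\|X_t\|+\|\bar X_t\|\le K\langle\xi\rangle,\qquad\|u_t\|+\|\bar u_t\|+\|X_t-\bar X_t\|\le K\ell_j\langle\xi\rangle,\qquad\|u_t-\bar u_t\|\le K\ell_j^2\langle\xi\rangle.$$

*Proof.* All norms are bounded on the window, by induction over its finitely many cells. On $[-ph,0]$, the state and action have norm at most $K\langle\xi\rangle$. By (A4) and Lemma B.2,
$$\sup_{0\le s\le t}\|u_s\|\le K\ell_j\Big\{\langle\xi\rangle+\sup_{0\le s\le t}\|X_s\|+\sup_{0\le s\le t}\|u_s\|\Big\}.$$
By (11), the last term can be absorbed on the left. Insert the resulting bound on $A=\mu(X)+u$ into the state equation. BDG and Gronwall's inequality give $\|X_t\|\le K\langle\xi\rangle$, and hence $\|u_t\|\le K\ell_j\langle\xi\rangle$.

The bound for $\bar X$ is the usual Lipschitz SDE estimate, and Lemma B.2 then bounds $\bar u$. Since $X_0=\bar X_0$, Lipschitz stability gives
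$$\|X_t-\bar X_t\|\le K\sup_{0\le s\le t}\|u_s\|\le K\ell_j\langle\xi\rangle.$$
The Lipschitz conditions in (A4) now imply $[Y-\bar Y]_t\le K\ell_j\langle\xi\rangle$. Finally, $u-\bar u=\mathcal H_j(Y-\bar Y)-(Y-\bar Y)$, so Lemma B.2 supplies the second factor $\ell_j$. □

### B.3 Cancellation of the first-order bias

Let $M(x)=\nabla_a^2q(x,\mu(x))$. Conditions (A1)–(A2) give $|M|+|\partial_xM|\le K\langle x\rangle$ and
$$\big|q(x,\mu(x)+u)-g(x)^\top u-\tfrac12u^\top M(x)u\big|\le K(\langle x\rangle+|u|)|u|^3.\tag{12}$$

**Proposition B.4.** *For a sufficiently small fixed $\delta$, the probe (3) satisfies (8) with $\Sigma=\ell^{-2}$.*

*Proof.* *Second moments.* By Lemma B.3, they are at most $K\ell^{-2}\mathbb E\langle\xi\rangle^{10}\le K\ell^{-2}$.

*The mean of $D$.* Replacing $X$ by $\bar X$ changes $\mathbb ED$ by at most $K\ell^{-1}\mathbb E\ell_j\le K$. After this replacement the mean is zero, because $\mathbb ES=0$.

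*The mean of $Q$.* Replacing $(X,u)$ by $(\bar X,\bar u)$ changes $\mathbb EQ$ by at most $K\ell^{-1}\mathbb E\ell_j^2\le K\ell$. Averaging over $S$ then gives $\mathbb E[C(\xi)C(\bar X_\tau)^\top]$. This differs from $\mathbb E_{\nu_h}CC^\top$ by at most $K\sqrt{\delta+ph}$, with $K$ independent of $\delta$. Choose $\delta$, and then $\ell_{\max}$, so that the total error is at most $\kappa/2$.

*The residual.* Conditional on $(\xi,j,S)$, Dynkin's formula and the uniform law of $\tau$ give
$$\mathbb E[R+D\theta-Q\omega]=\mathbb E\big[I\{q(X_\tau,A_\tau)-g(X_\tau)^\top u_\tau\}\big].$$
At each fixed time, (12) shows that the expression in braces differs from $\frac12\bar u^\top M(\bar X)\bar u$ by at most a constant times
$$(\langle X\rangle+|u|)|u|^3+(\langle X\rangle+\langle\bar X\rangle)|X-\bar X||u|^2+\langle\bar X\rangle|u-\bar u|(|u|+|\bar u|).$$
By Lemma B.3 and Hölder's inequality, the conditional mean of this quantity is at most $K\ell_j^3\langle\xi\rangle^4$. After multiplication by $I$, it contributes at most $K\ell^2$, by (11).

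In the quadratic form, only the term odd in $S$ survives multiplication by $I$ and averaging. Since $\mathbb ESS^\top=\mathrm{Id}$,
$$\mathbb E\big[\tfrac12I\,\bar u_\tau^\top M(\bar X_\tau)\bar u_\tau\big]=\mathbb E[C(\xi)M(\bar X_\tau)\bar e_\tau].\tag{13}$$

Suppose that $H\ge1$. The path $\bar X$ does not depend on $j$. By (2), averaging over $j$ replaces $\bar e$ by $\mathcal E_{j_*}\bar Y-\bar Y$. Lemma B.2 bounds its norm by $K\ell\,2^{-j_*H}\langle\xi\rangle\le K\ell^2\langle\xi\rangle$. Hence (13) is $O(\ell^2)$.

Suppose that $H=1/2$. Then $\bar e_t=\bar Y_s-\bar Y_t$, where $s$ is the preceding grid time. Both $\bar e_t$ and $\bar X_t-\bar X_s$ have norm at most $K\sqrt h\langle\xi\rangle$. Replacing $M(\bar X_t)$ by $M(\bar X_s)$ in (13) therefore costs $O(h)$. The martingale part of $\bar e_t$ then has zero mean, and its drift contributes $O(h)$. Since $h=\ell^2$, the proof is complete. □

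### B.4 Budgets and return optimization

*Proof of Theorem 4.1(i).* A probe has expected duration $O(1)$ and makes $O(h^{-1}\mathbb E2^j)=O(\ell^{-1/H})$ expected contacts, including its initial run. By Lemma B.1 and Proposition B.4, Algorithm 1 has
$$\text{risk}\le K\ell^4,\qquad\text{time}\le K\ell^{-6},\qquad\text{contacts}\le K\ell^{-6-1/H}.\tag{14}$$
Take $\ell$ to be a large constant times $\max\{T^{-1/6},N^{-H/(6H+1)}\}$. This proves the gradient bound.

For return loss, we follow the geometric schedule of Anonymous (2026, Theorem D.6). Let $\phi^+=\Pi_\Phi(\phi+\lambda\widehat g)$ and $\epsilon=\widehat g-\nabla J(\phi)$. Projection gives $\widehat g^\top(\phi^+-\phi)\ge|\phi^+-\phi|^2/\lambda$ and $|\phi^+-\phi-\lambda\mathcal G_\lambda(\phi)|\le\lambda|\epsilon|$. Smoothness and Young's inequality therefore yield
$$J(\phi^+)-J(\phi)\ge\frac{|\phi^+-\phi|^2}{2\lambda}-\lambda|\epsilon|^2\ge\frac\lambda4|\mathcal G_\lambda(\phi)|^2-\frac{3\lambda}2|\epsilon|^2.$$
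By (1), a step multiplies the return gap by at most $\rho=\max\{1/2,1-\lambda\kappa/4\}$ and adds at most $\frac32\lambda|\epsilon|^2$.

Let $i_*$ be the largest integer with $\ell\rho^{-i_*/8}\le\ell_{\max}$. For $i=i_*,\dots,0$, take one step using fresh data at scale $\ell\rho^{-i/8}$. The initial gap is bounded by (A1)–(A2), and $\rho^{i_*+1}\le(\ell/\ell_{\max})^8$. The final expected gap is thus at most
$$K\rho^{i_*+1}+K\sum_{i\ge0}\rho^i\,\ell^4\rho^{-i/2}\le K\ell^4.$$
Both costs form geometric series, so (14) also holds for this procedure. □

## C SCALAR ACTIONS UNDER CONTINUOUS MONITORING

We prove the upper bound in Theorem 5.1 by changing the probe. Here $d=1$, and constants may depend on $\eta$.

**The monitored probe.** Choose $\Lambda\in[2\ell,1]$ and put $h=\Lambda^2\ell^{2\eta}$. Start at time zero from $\xi\sim\nu_h$. By the moment bound, we can fix $K_1$ so that $\widetilde C=C(\xi)\mathbf 1\{|\xi|\le K_1\}$ satisfies $\mathbb E\widetilde C\widetilde C^\top\succeq(\kappa/2)\mathrm{Id}$.

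On each cell $[s,s+h)$ of $[0,\delta]$, hold $\mu(X_s)+U$, with a fresh $U$ uniform on $[-\Lambda,\Lambda]$. Set
$$u_t=A_t-\mu(X_t),\qquad\chi(v)=\tfrac{15}4v(1-v^2)_+,\qquad I_t=2\Lambda\ell^{-2}\chi(u_t/\ell).$$
The kernel satisfies $\int\chi=\int v^2\chi=0$ and $\int v\chi=1$. Record
$$Q=\frac{\widetilde C}\delta\int_0^\delta I_tu_tC(X_t)^\top dt,\qquad R=\frac{\widetilde C}\delta\int_0^\delta I_t\,r(X_t,A_t)\,dt,$$
$$D=\frac{\widetilde C}\delta\int_0^\delta I_t\{df(X_t)-\beta f(X_t)dt\}^\top.$$
The weight is adapted and continuous within each cell. The Itô integral is therefore a function of the observed paths that does not depend on the model (Karandikar, 1995).

**Lemma C.1.** *Condition on $\xi$, with $|\xi|\le K_1$. Let $\Theta$ be $C^1$, with $\Theta$ and $\nabla\Theta$ bounded by a fixed polynomial. For each $t\le\delta$ there is a function $\Theta_t$ on $[-\ell,\ell]$, bounded and Lipschitz with constant $K$, such that*
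$$\mathbb E[\varphi(u_t)\Theta(X_t)]=\frac1{2\Lambda}\int\varphi(u)\Theta_t(u)\,du+O(\ell^{10}\|\varphi\|_\infty)\tag{15}$$
*for all bounded Borel $\varphi$ supported in $[-\ell,\ell]$. Moreover, $|\Theta_t(0)-\Theta(\xi)|\le K(\sqrt\delta+\ell^\eta)$, with $K$ independent of $\delta\le1$.*

*Proof.* The initial state is bounded and the actions grow at most linearly, so the state has bounded moments of every order on the window. Let $s$ start the cell containing $t$. Let $X(v)$ be the state at time $t$ when that cell's offset is $v\in[-1,1]$. The random function $X(\cdot)$ and $X_s$ are jointly independent of the actual offset $U$.

Treat the action as an extra constant state coordinate. An SDE whose coefficients have bounded derivatives of orders one to three has a $C^2$ flow (Kunita, 1990, Section 4.6). The variational equations, BDG, and Gronwall's inequality give, for every $n\ge2$,
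$$\|X(v)-X_s\|_{L^n}+\|X'(v)\|_{L^n}+\|X''(v)\|_{L^n}\le K_n\sqrt h,\qquad\|X''(v)-X''(v')\|_{L^n}\le K_n|v-v'|.$$
Integration in $v$ and Kolmogorov's criterion then give
$$\Big\|\sup_v\{|X(v)-X_s|+|X'(v)|\}\Big\|_{L^n}\le K_n\sqrt h,\qquad\Big\|\sup_v|X''(v)|\Big\|_{L^n}\le K_n.\tag{16}$$

Let $E$ be the event that $|\mu(X(v))-\mu(X_s)|\le\Lambda/2$ and $|\partial_v\mu(X(v))|\le1/2$ for all $v$. By (16),
$$\mathbb P(E^c)\le K_n(\sqrt h/\Lambda)^n=K_n\ell^{\eta n}.$$
Take $n\ge20/\eta$. By Cauchy–Schwarz, $E^c$ contributes only the error term in (15).

On $E$, the map $v\mapsto v+\mu(X_s)-\mu(X(v))$ has derivative in $[1/2,3/2]$. It sends $[-\Lambda,\Lambda]$ onto an interval containing $[-\ell,\ell]$. Let $v(u)$ be its inverse. A change of variables in the integral over $U$ gives (15), with
$$\Theta_t(u)=\mathbb E[\mathbf 1_E\,\Theta(X(v(u)))\,v'(u)].$$
On $E$ we have $|v'|\le2$ and $|v''|\le K\sup(|X'|^2+|X''|)$. Hence (16) bounds $\Theta_t$ and its Lipschitz constant. Also $|v'-1|\le K\sup|X'|$, so $\Theta_t(0)=\mathbb E\Theta(X_s)+O(\sqrt h+\ell^{10})$. Finally, $\mathbb E\Theta(X_s)=\Theta(\xi)+O(\sqrt\delta)$ and $\sqrt h\le\ell^\eta$. □

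*Proof of the upper bound in Theorem 5.1.* Lemma C.1 and the moments of $\chi$ give, conditional on such a $\xi$,
$$\mathbb E[I_t\Theta(X_t)]=O(1),\qquad\mathbb E[I_tu_t\Theta(X_t)]=\Theta_t(0)+O(\ell),\qquad\mathbb E[I_tu_t^2\Theta(X_t)]=O(\ell^2).\tag{17}$$
Taking $\Theta=(1+|x|^2)^2$ in (15) also gives
$$\mathbb E[|I_t|\langle X_t\rangle^4]\le K\ell^{-1},\qquad\mathbb E[I_t^2\langle X_t\rangle^4]\le K\Lambda\ell^{-3}.\tag{18}$$

We now check (8). The middle identity in (17), with $\Theta=C$, gives $s_{\min}(\mathbb EQ)\ge\kappa/4$ for small fixed $\delta$. Where $I_t\ne0$, we have
$$(\mathcal L^{A_t}-\beta)f(X_t)=(\mathcal L^\mu-\beta)f(X_t)+O(\ell\langle X_t\rangle).$$
Itô's formula, (17), and (18) therefore give $|\mathbb ED|\le K$. By Itô's formula and (12),
$$\mathbb E[R+D\theta-Q\omega]=\frac1\delta\int_0^\delta\mathbb E\Big[\widetilde CI_t\big\{\tfrac12M(X_t)u_t^2+O(\ell^3\langle X_t\rangle)\big\}\Big]dt=O(\ell^2).$$
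Itô's isometry, Cauchy–Schwarz, and (18) bound the second moments with $\Sigma=\Lambda\ell^{-3}$.

Lemma B.1 now gives
$$\text{risk}\le K\ell^4,\qquad\text{time}\le K\Lambda\ell^{-7},\qquad\text{contacts}\le K\Lambda^{-1}\ell^{-7-2\eta}.\tag{19}$$
At a larger scale $\ell'$, use the range $\max\{\Lambda,2\ell'\}$. Both cost bounds are then at most $(\ell/\ell')^6$ times those in (19). The ascent procedure of Section B.4 therefore satisfies (19) for return risk too.

We may assume $T\le N$, since replacing $T$ by $\min\{T,N\}$ changes $\Psi_*$ by at most a constant factor. Choose
$$\ell=K_3\max\{T^{-1/6},\ N^{-1/(7+2\eta)},\ (TN)^{-1/(14+2\eta)}\},\qquad\Lambda=\max\{2\ell,\ K_2\ell^{-7-2\eta}/N\}.$$
A large $K_2$ enforces the contact budget. A subsequently chosen large $K_3$ enforces the time budget and, for large $T,N$, the condition $\Lambda\le1$. Finally, $\ell^4\le K_\eta N^\eta\Psi_*(T,N)$. □

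## D RELATED WORK AND METHODOLOGICAL CONNECTIONS

**Minimax gradient estimation.** The closest work is Anonymous (2026), which builds on the deterministic policy-gradient identity of Cheng et al. (2025). We take from it the exact-feature setting, the pairing of perturbations with residuals, and the growing-batch ascent procedure. We also take its two-point scheme, which places a cubic-scale perturbation on a concave drift response. Our additions to that scheme are the moving reference and the bounds on information per contact. For noisy function evaluations, the exponent $2/3$ appears in Lam et al. (2020) and Yu et al. (2024). Kallus & Uehara (2020) obtain an upper bound with exponent $4/7$ from logged discrete-time data, and Appendix C uses a continuous-time version of their kernel weighting.

**Costly interaction.** Åström & Bernhardsson (2002) compare periodic and event-triggered control for known dynamics. Treven et al. (2024) learn when to sense and act. Zhao et al. (2025) relate regret to measurement schedules, and use a uniformly timed observation to estimate a reward integral, as we do in (3). Blanchet et al. (2026) prove frequency-uniform regret bounds for Euler models, and Hernandez et al. (2026) study policy-gradient algorithms driven by discrete data. To our knowledge, these works give no minimax lower bound on the contacts needed to learn a feedback policy's gradient.

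**Technical tools.** Randomized telescoping is due to McLeish (2011) and Rhee & Glynn (2015). In our use the randomized quantity drives the system and changes the path being extrapolated, which is why Lemma B.3 is needed. Random sign perturbations follow Spall (1992). The divided-difference argument in Lemma A.2 is the classical sublevel-set estimate; see Carbery et al. (1999).
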